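# Henig Proper Efficiency and the Number of Scalarizations Needed to Approximate Nondominated Sets with Bounded Trade-Offs

Claude

*Autonomous unpublished manuscript*

This work determines how many scalar problems must be solved in order to approximate the nondominated set of a multiobjective problem in the Hausdorff distance. The image set is a compact subset of the unit ball of $\mathbb R^p$, the ordering cone $D$ is closed, convex, pointed and solid, and the trade-offs are bounded through a Henig dilation of size $\eta$. For a small error $\varepsilon$, the optimal worst-case number is $\varepsilon^{1-p}/s_D(\eta)$, up to factors independent of $\varepsilon$ and $\eta$. Here $s_D(\eta)$ is the least volume of a section of the dilated base of $D$ by a hyperplane supporting the original base. For convex problems the optimal order is $\varepsilon^{-(p-1)/2}+(\varepsilon\eta)^{-(p-2)/2}$ for every such cone, and it is attained by approximate solutions of linear scalarizations. The lower bounds hold for adaptive randomized methods that access the problem only through lower semicontinuous scalarizations. Without a bound on the trade-offs, the same numbers are optimal for covering the points that are efficient for the dilated cone by points close to the nondominated set.

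*Keywords:* Vector optimization, Henig proper efficiency, approximate solution, dilating cone, scalarization, Hausdorff distance, oracle complexity

*2020 Mathematics Subject Classification:* 90C29, 90C25, 90C60, 52A27

## 1. Introduction

Proper efficient solutions of a vector optimization problem have bounded trade-offs [12], are stable in a suitable sense [5], and have images that are dense in the nondominated set under mild assumptions [2, 16]. They are therefore natural candidates to represent that set. With this aim, Gutiérrez, Huerga, Jiménez and Novo [13] introduced the Henig $(C,\varepsilon)$-proper efficient solutions. They showed that, for a good choice of $C$, these solutions behave as a surrogate of the efficient set when $\varepsilon$ tends to zero (see also [14]). For convex problems they characterized them by linear scalarizations.

These results involve infinitely many scalar problems. The question addressed here is how many are needed to build such a surrogate, if the scalarizations can be chosen in the best possible way.

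Much is known about a weaker task, in which each nondominated point only has to be dominated, up to an error $\varepsilon$, by the computed set. This amounts to approximating the upper image. With $p$ objectives, a grid of $O(\varepsilon^{1-p})$ scalar problems is enough (compare [23]). In the convex case, $O(\varepsilon^{(1-p)/2})$ iterations of a polyhedral approximation scheme suffice [1, 19, 21]. The width of an enclosure is a measure of the same kind [10, 29]. However, two upper images can be arbitrarily close while their nondominated sets are far apart, so these rates do not answer the question.

Distances to the nondominated set itself are considered in the literature on the coverage error [25]. There are bounds on the number of subproblems for two objectives [15]. There are also bounds for three objectives, when dominated points are allowed in the output [20] or when a finite nondominated set is enumerated [7]. In [18], bilevel subproblems are used to locate nondominated points in a prescribed region. We are not aware of matching upper and lower bounds for the two-sided approximation with bounded trade-offs.

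We obtain such bounds for problems whose image set is a compact subset of the unit ball of $\mathbb R^p$, ordered by any closed convex pointed solid cone $D$. Let $D_\eta$ be the cone obtained by dilating a base of $D$ by the factor $1+\eta$. We look for a finite set that lies within $\varepsilon$ of the nondominated set and covers, within $\varepsilon$, all the points that are efficient with respect to $D_\eta$. If every nondominated point is of this kind, this is a Hausdorff approximation of the whole nondominated set. For small $\varepsilon$ and $0<\eta\le1/2$, the optimal worst-case numbers of scalarizations are
$$N(\varepsilon,\eta)\asymp\frac{1}{\varepsilon^{p-1}\,s_D(\eta)},\qquad N^c(\varepsilon,\eta)\asymp\frac1{\varepsilon^{(p-1)/2}}+\frac1{(\varepsilon\eta)^{(p-2)/2}}$$
for general and convex problems, respectively. The number $s_D(\eta)$ is the least volume of a section of the dilated base by a supporting hyperplane of the original one. The constants do not depend on $\varepsilon$ or $\eta$. Only scalar problems are counted, and not the work done between them.

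Thus, without convexity, the cost is decided by the sharpest part of the cone. The factor $1/s_D(\eta)$ has order $\eta^{-(p-2)}$ for polyhedral cones and $\eta^{-(p-2)/2}$ for the Lorentz cone, and every intermediate exponent occurs. With convexity, the shape of the cone affects only the constants, and the cost has order $\varepsilon^{(1-p)/2}$ as long as $\eta^{p-2}\ge\varepsilon$. In both cases the dependence on $\eta$ disappears exactly when $p=2$.

The paper is organized as follows. In Section 2 we fix the framework and relate it to Henig approximate proper efficiency. In Section 3 we study $s_D$. Section 4 deals with general problems, and its lower bound already holds for differences of piecewise affine $D$-convex mappings. Section 5 is devoted to convex problems.

## 2. Preliminaries

Let $Y=\mathbb R^p$, $p\ge2$, with the Euclidean norm and closed unit ball $\mathbb B$. The ordering cone $D\subset Y$ is closed, convex, pointed and solid, and $D^+$ is its positive polar cone. We fix a unit vector $e\in\operatorname{int}D\cap\operatorname{int}D^+$. Such a vector exists, since otherwise separation would give a nonzero element of $D^+\cap(-D)$. We denote
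$$H:=e^\perp,\qquad \mathbb B_H:=\mathbb B\cap H,\qquad t(y):=\langle e,y\rangle,\qquad \pi(y):=y-t(y)e.$$
The base $B:=\{d\in D:t(d)=1\}$ equals $e+K$, where $K\subset H$ is compact and convex, and $r_1\mathbb B_H\subset K\subset r_2\mathbb B_H$ for some $0<r_1\le1\le r_2$. We put $\kappa:=3r_2$. The gauge, the support function and the polar set of $K$ in $H$ are denoted by $\gamma$, $\sigma_K$ and $K^\circ$.

Throughout, $0<\eta\le1/2$ and $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0\le1$ is a sufficiently small constant depending on $D$ and $e$. We write $\alpha\lesssim\beta$ if $\alpha\le c\beta$ with $c$ depending only on $D$ and $e$, and $\alpha\asymp\beta$ if $\alpha\lesssim\beta\lesssim\alpha$.

The functional $\psi(y):=\gamma(\pi(y))-t(y)$ is sublinear, and
$$\psi(y+\alpha e)=\psi(y)-\alpha,\qquad|\psi(y)|\le2\|y\|/r_1,\qquad\forall\,y\in Y,\ \forall\,\alpha\in\mathbb R.\tag{1}$$
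For $\theta\ge0$ we define
$$D_\theta:=\operatorname{cone}(e+(1+\theta)K)=\{y\in Y:\psi(y)\le\theta\,t(y)\}.$$
Then $D_0=D$, the interior of $D_\theta$ is given by the strict inequality, and
$$\|d\|\le\kappa\,t(d),\quad\forall\,d\in D_1.\tag{2}$$
These cones are equivalent to the usual Henig dilating cones [5], since
$$D_{\delta/r_2}\subset\operatorname{cone}(B+\delta\mathbb B)\subset D_{4\delta/r_1},\quad\forall\,\delta\in(0,1/2].$$
If $D=\mathbb R^p_+$ and $e=p^{-1/2}(1,\dots,1)$, then $D_\eta$ is given by the inequalities $y_i+(\eta/p)\sum_jy_j\ge0$. Efficiency with respect to this cone corresponds to a bound of order $1/\eta$ on the trade-offs.

We consider the problem
$$\operatorname{Min}_D\{f(x):x\in S\},\tag{$\mathcal P$}$$
where the image set $A:=f(S)$ is a nonempty compact subset of $\mathbb B$. We say that $(\mathcal P)$ is convex if $A+D$ is convex. This holds whenever $S$ is convex and $f$ is $D$-convex. We denote
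$$M_\theta(A):=\{y\in A:(A-y)\cap(-D_\theta)=\{0\}\},\qquad M(A):=M_0(A).$$
Thus $M(A)$ is the nondominated set. As $t$ is positive on $D_\theta\setminus\{0\}$, we have
$$\emptyset\ne\operatorname{argmin}\{t(y):y\in A\cap(z-D_\theta)\}\subset M_\theta(A),\quad\forall\,z\in A+D_\theta.\tag{3}$$

Every convex cone whose interior contains $D\setminus\{0\}$ contains some $D_\eta$. Hence the image of the set of Henig proper efficient solutions is $\bigcup_\eta M_\eta(A)$. In the same way, the image of the set of Henig $(B,\varepsilon)$-proper efficient solutions of [13, Definition 3.1] is $\bigcup_\eta M_{\eta,\varepsilon}(A)$, where
$$M_{\eta,\varepsilon}(A):=\{y\in A:(A-y)\cap(-\varepsilon B-\operatorname{int}D_\eta)=\emptyset\}.$$

**Definition 2.1.** A finite set $R\subset Y$ is an *$(\varepsilon,\eta)$-surrogate* for $A$ if
$$M_\eta(A)\subset R+\varepsilon\mathbb B\qquad\text{and}\qquad R\subset M(A)+\varepsilon\mathbb B.$$
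We say that $A$ is *$\eta$-proper* if $M(A)=M_\eta(A)$.

If $A$ is $\eta$-proper, every surrogate is at Hausdorff distance at most $\varepsilon$ from $M(A)$, and every finite set at a smaller distance is a surrogate. The next result gives the link with approximate proper solutions.

**Proposition 2.2.** *It follows that $M_\eta(A)\subset M_{\eta,\varepsilon}(A)\subset M_{\eta/2}(A)+2\kappa\varepsilon\mathbb B$.*

**Proof.** The first inclusion holds because $\varepsilon B+\operatorname{int}D_\eta\subset D_\eta\setminus\{0\}$. Let $y\in M_{\eta,\varepsilon}(A)$. By (3), there exist $u\in M_{\eta/2}(A)$, $\alpha\ge0$ and $k\in K$ such that $y-u=\alpha(e+(1+\eta/2)k)$. If $\alpha>2\varepsilon$, then
$$y-u-\varepsilon(e+k)=(\alpha-\varepsilon)e+(\alpha-\varepsilon+\alpha\eta/2)k\in\operatorname{int}D_\eta,$$
which is a contradiction. Thus $\alpha\le2\varepsilon$, and (2) finishes the proof. □

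Therefore, up to constant factors in $\varepsilon$ and $\eta$, the surrogates are the finite sets that cover $M_{\eta,\varepsilon}(A)$ and stay close to the nondominated set.

**Definition 2.3.** A *scalarization* is a lower semicontinuous function $\varphi:Y\to\mathbb R\cup\{+\infty\}$. It is *monotone* if $\varphi(y)\le\varphi(y+d)$ for all $y\in Y$ and $d\in D$. A *solver* for $A$ is a rule that assigns to each scalarization one of its minimizers on $A$ (any point of $A$, if $\varphi\equiv+\infty$ on $A$).

A *method* knows $D$, $e$, $\varepsilon$ and $\eta$, and has no access to the problem other than calls to a solver. Each call may depend on the previous answers. We denote by $N(\varepsilon,\eta)$ the least number of calls with which a deterministic method produces an $(\varepsilon,\eta)$-surrogate for every problem $(\mathcal P)$ and every solver. The corresponding number for convex problems is denoted by $N^c(\varepsilon,\eta)$.

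**Remark 2.4.** (a) Weighted sums, $\varepsilon$-constraint and reference point problems, and any of them with additional closed constraints in the objective space, are scalarizations in this sense.

(b) Neither number changes if the solver also returns the decision $x$, since one can take $S=A$ and $f$ the identity.

(c) The lower bounds will be proved for *randomized methods*. These may use a random seed, must respect the bound on the number of calls for every seed, and only have to succeed with probability at least $2/3$ for each problem and solver.

All the lower bounds rest on the following lemma. Arguments with indistinguishable instances are standard; see [17, 28] for their use in multiobjective optimization.

**Lemma 2.5.** *Let $A_0\subset\mathbb B$ and $A_1,\dots,A_J\subset A_0$ be nonempty compact sets. Suppose that the sets $A_0\setminus A_i$, $1\le i\le J$, are pairwise disjoint, and that each $M_\eta(A_i)$, $1\le i\le J$, contains a point at distance at least $3\varepsilon$ from $M(A_0)$. Then every randomized method that produces $(\varepsilon,\eta)$-surrogates for $A_0,\dots,A_J$ needs at least $J/3$ calls.*

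**Proof.** Fix a solver for $A_0$. For $A_i$, choose a solver that gives the same answer whenever that answer belongs to $A_i$. Let $\mathcal E_i$ be the event that some answer in the run on $A_0$ lies in $A_0\setminus A_i$. Outside $\mathcal E_i$, the runs on $A_0$ and $A_i$ with the same seed coincide. No set is a surrogate for both $A_0$ and $A_i$, so $\mathcal E_i$ occurs whenever both runs succeed. Its probability is therefore at least $1/3$. Each answer accounts for at most one of the events $\mathcal E_i$, and the result follows by taking expectations. □

**Lemma 2.6.** *Let $0<\lambda\le1$. Every subset of $M(A)$ whose points are at mutual distance at least $\lambda$ has cardinality $\lesssim\lambda^{1-p}$.*

**Proof.** If $u,u'\in M(A)$, then $\psi(\pm(u-u'))\ge0$, and so $|t(u-u')|\le\|\pi(u-u')\|/r_1$. Hence the projections of the points are at mutual distance at least $r_1\lambda/2$ in the $(p-1)$-dimensional ball $\mathbb B_H$. □

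## 3. Supporting sections of dilating cones

Each supporting hyperplane of $K$ in $H$ has the form $\{x\in H:\langle\ell,x\rangle=1\}$, where $\ell$ belongs to $\Lambda:=\{\ell\in H:\sigma_K(\ell)=1\}$. Observe that $1/r_2\le\|\ell\|\le1/r_1$ for all $\ell\in\Lambda$.

**Definition 3.1.** We denote
$$F(\ell,\eta):=\{x\in(1+\eta)K:\langle\ell,x\rangle=1\},\qquad s_D(\eta):=\inf_{\ell\in\Lambda}\operatorname{vol}_{p-2}F(\ell,\eta).$$
If $p=2$, the sections are points and $s_D(\eta)=1$.

**Proposition 3.2.** *The following properties hold.*

(a) *$\eta^{p-2}\lesssim s_D(\eta)\lesssim\eta^{(p-2)/2}$, and $\theta^{p-2}s_D(\eta)\le s_D(\theta\eta)\le s_D(\eta)$ for all $\theta\in(0,1]$.*

(b) *If $D$ is polyhedral, then $s_D(\eta)\asymp\eta^{p-2}$.*

(c) *If $D=\{(x,\alpha)\in\mathbb R^{p-1}\times\mathbb R:\|x\|_q\le\alpha\}$, $1\le q\le2$, and $e=(0,1)$, then $s_D(\eta)\asymp\eta^{(p-2)/q}$.*

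(d) *If $D$ is the cone of positive semidefinite real symmetric matrices of order $m\ge2$, with the trace inner product and $e=I/\sqrt m$, then $s_D(\eta)\asymp\eta^{(m^2-3)/2}$.*

**Proof.** Given $\ell\in\Lambda$, we denote by $b$ a point of $K$ with $\langle\ell,b\rangle=1$.

(a) The section $F(\ell,\eta)$ contains $b+\eta r_1(\mathbb B_H\cap\ell^\perp)$. If $b$ has maximal norm in $K$ and $\ell=b/\|b\|^2$, the section lies in a ball of radius $\|b\|\sqrt{2\eta+\eta^2}$. The last assertion follows from
$$(1-\theta)b+\theta F(\ell,\eta)\subset F(\ell,\theta\eta)\subset F(\ell,\eta).$$

(b) Let $\ell$ expose a vertex $b$. There exists $c>0$ such that $\|b-k\|\le c\langle\ell,b-k\rangle$ for every vertex $k$ of $K$, and hence for every $k\in K$. Then $F(\ell,\eta)\subset(1+\eta)b+c\eta\mathbb B$. The reverse estimate is in (a).

(c) For the first coordinate functional, the section is a $q$-ball of radius $((1+\eta)^q-1)^{1/q}\asymp\eta^{1/q}$. For arbitrary $\ell\in\Lambda$ and $x\in H\cap\ell^\perp$ we have $\|b-x\|_q\ge1$. Clarkson's inequality
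$$\|b+x\|_q^q+\|b-x\|_q^q\le2\|b\|_q^q+2\|x\|_q^q$$
then gives $\|b+x\|_q^q\le1+2\|x\|_q^q$. Thus $b+x\in F(\ell,\eta)$ whenever $\|x\|_q^q\le\eta/2$.

(d) The cap $\{x\in(1+\eta)K:\langle\ell,x\rangle\ge1\}$ contains the pyramid with base $F(\ell,\eta)$ and apex $(1+\eta)b$, and it is contained in $[1,1+\eta]F(\ell,\eta)$. So its volume has order $\eta\operatorname{vol}_{p-2}F(\ell,\eta)$. The cap is homothetic, with ratio $1+\eta$, to
$$\{Z\in B:\langle\mu,Z\rangle\le\eta/(1+\eta)\},$$
where $\mu=e-\ell$ ranges over the singular positive semidefinite matrices of trace $\sqrt m$.

After an orthogonal conjugation, the first row and column of $\mu$ vanish. Let $Z'$ be obtained by deleting that row and column from $Z$. Then $\langle\mu,Z\rangle\le\sqrt m\operatorname{tr}Z'$, and for one admissible $\mu$ we have $\langle\mu,Z\rangle=\sqrt m\operatorname{tr}Z'/(m-1)$. Hence it suffices to show that $\{Z\in B:\operatorname{tr}Z'\le\theta\}$ has volume of order $\theta^{(m^2-1)/2}$ for small $\theta$.

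In this set, the $m(m-1)/2$ entries of $Z'$ are $O(\theta)$, and the $m-1$ entries $Z_{1j}$, $j>1$, are $O(\sqrt\theta)$. These entries are affine coordinates on $B$. Conversely, by the Schur complement criterion, the set contains a box with sides of these orders around the diagonal matrix with $Z'=(\theta/(2m))I$. □

By the last assertion of (a), the orders obtained in this paper do not change if $D_\eta$ is replaced by $\operatorname{cone}(B+\eta\mathbb B)$, for small $\eta$.

The next lemma shows that there is room for a symmetric perturbation of size $s_D(\eta)$ at every boundary point of $K$. It is a variant of the comparison between caps and Macbeath regions [4, 11]; see [3] for the related use of the polar body. We need Minkowski's theorem that a convex body $V\subset\mathbb R^n$ with centroid $w_0$ satisfies $-(V-w_0)\subset n(V-w_0)$ (see [26, Section 2.3]).

**Lemma 3.3.** *For each $b\in H$ with $\gamma(b)=1$ there exists a compact set $W\subset H$ such that*
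$$\gamma(b\pm x)\le1+\eta,\quad\forall\,x\in W,\qquad\text{and}\qquad\operatorname{vol}_{p-1}(W+[0,1]b)\gtrsim s_D(\eta).$$

**Proof.** Let $n:=p-1$, and recall that $\gamma(x)=\max_{w\in K^\circ}\langle w,x\rangle$. Let $w_0$ be the centroid of the convex body
$$V:=\{w\in K^\circ:\langle w,b\rangle\ge1-\eta\}.$$
Then $1-\eta\le\langle w_0,b\rangle\le\sigma_K(w_0)\le1$. Define $\ell:=w_0/\sigma_K(w_0)\in\Lambda$ and
$$W:=\tfrac1{4n}\,(F(\ell,\eta)-b).$$
The set $W+[0,1]b$ is a prism of height $\langle\ell,b\rangle/\|\ell\|\ge r_1/2$, which gives the volume estimate.

Let $z\in F(\ell,\eta)$. Since $\langle w_0,z\rangle=\sigma_K(w_0)$, we have $\langle w_0,z-b\rangle\ge0$. For $w\in V$,
$$\langle w-w_0,z-b\rangle\le\langle w,z-b\rangle\le(1+\eta)-(1-\eta)=2\eta.$$
By Minkowski's theorem, $\langle w-w_0,z-b\rangle\ge-2n\eta$ on $V$. Therefore
$$|\langle w,z-b\rangle|\le2n\eta,\quad\forall\,w\in V.\tag{4}$$

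Now let $w\in K^\circ$ and $\beta:=1-\langle w,b\rangle\ge0$. Choose $w_b\in K^\circ$ with $\langle w_b,b\rangle=1$. If $\beta>\eta$, then both $w_b$ and $(1-\eta/\beta)w_b+(\eta/\beta)w$ belong to $V$, and (4) yields $|\langle w,z-b\rangle|\le4n\beta$. If $\beta\le\eta$, then (4) applies directly. In both cases
$$\Big\langle w,\,b\pm\frac{z-b}{4n}\Big\rangle\le1-\beta+\max\{\beta,\eta\}\le1+\eta,$$
and the proof is complete. □

## 4. General multiobjective problems

We start with the upper bound. For a finite set $U\subset Y$, consider the compact search region
$$\Omega(U):=\mathbb B\setminus\big(U+(\operatorname{int}D_\eta\cup\varepsilon\operatorname{int}\mathbb B)\big).$$
The method begins with $U=\emptyset$ and repeats the following round.

1. Minimize on $A$ the indicator function of $\Omega(U)-D$. If the answer $y$ is not in this set, stop and return $U$. Otherwise, choose $a\in\Omega(U)\cap(y+D)$.
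2. Minimize $\psi(a-\cdot)$ on $A$. Let $\alpha\le0$ be the optimal value, and put $v:=a+\alpha e$.
3. Minimize $t$ on $A\cap(v-D)$, and add the answer $u$ to $U$.

The three scalarizations are lower semicontinuous and monotone. Step 1 follows the idea of excluding the region already dominated (see [27]), and Step 2 is the problem of Pascoletti and Serafini [24]. What matters here is that the region is excluded with $D_\eta$, whereas the descent is made with $D$.

**Theorem 4.1.** *For every problem $(\mathcal P)$, this method stops after $\lesssim\varepsilon^{1-p}/s_D(\eta)$ calls and returns an $(\varepsilon,\eta)$-surrogate contained in $M(A)$.*

**Proof.** Let $a_i,\alpha_i,v_i,u_i$ be the data of the $i$-th complete round. By (1), $\min_{y\in A}\psi(v_i-y)=0$. Hence Step 3 is feasible, $u_i\in M(A)$ by (3), and
$$\psi(v_i-u_i)=0,\qquad\psi(v_i-u_j)\ge0,\quad\forall\,i,j.\tag{5}$$
If $j<i$, then $a_i-u_j\notin\operatorname{int}D_\eta$ and $\|a_i-u_j\|\ge\varepsilon$. As $a_i-v_i\in D$, we also have $v_i-u_j\notin\operatorname{int}D_\eta$, that is,
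$$\psi(v_i-u_j)\ge\eta\,t(v_i-u_j),\quad\forall\,j<i.\tag{6}$$

If the method stops, then $A\cap\Omega(U)=\emptyset$. No point of $M_\eta(A)$ belongs to $U+\operatorname{int}D_\eta$, so $M_\eta(A)\subset U+\varepsilon\mathbb B$ and $U$ is a surrogate.

It remains to count the rounds. Let $\lambda:=r_1\varepsilon/(6\kappa)$. We say that round $i$ is *short* if $t(v_i-u_i)<\lambda$, and *long* otherwise.

Suppose that round $i$ is short and that $\|u_i-u_j\|<\lambda$ for some $j<i$. By (2), $\|v_i-u_j\|<2\kappa\lambda$. Since $a_i-u_j\notin\operatorname{int}D$,
$$-\alpha_i\le\psi(a_i-u_j)-\alpha_i=\psi(v_i-u_j)\le2\|v_i-u_j\|/r_1.$$
Then $\|a_i-u_j\|\le3\|v_i-u_j\|/r_1<\varepsilon$, which is a contradiction. By Lemma 2.6, the number of short rounds is $\lesssim\varepsilon^{1-p}$.

If round $i$ is long, then (5) gives $v_i-u_i=t_i(e+b_i)$, with $t_i\ge\lambda$, $b_i\in H$ and $\gamma(b_i)=1$. Let $W_i$ be the set given by Lemma 3.3 for $b_i$, and define
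$$T_i:=u_i+\tfrac\lambda{12}\{\beta(e+b_i)+x:\ 4\le\beta\le5,\ x\in W_i\}.$$
For $y\in T_i$, each of the vectors $y-u_i$ and $v_i-y$ has the form
$$\tfrac\lambda{12}\big(\beta'(e+b_i)+(e+b_i\pm x)\big),\qquad\beta'\ge3,\ x\in W_i.$$
Since $\psi(e+b_i)=0$ and $\psi(e+b_i\pm x)\le\eta$, it follows that
$$\psi(d)\le\lambda\eta/12\quad\text{and}\quad t(d)\ge\lambda/3,\qquad\text{for }d\in\{y-u_i,\ v_i-y\}.\tag{7}$$

We claim that the projections $\pi(T_i)$ are pairwise disjoint. Otherwise, there exist long rounds $j<i$, points $y_i\in T_i$ and $y_j\in T_j$, and $\zeta\in\mathbb R$ such that $y_i-y_j=\zeta e$. Then
$$v_j-u_i=(v_j-y_j)+(y_i-u_i)-\zeta e,\qquad v_i-u_j=(v_i-y_i)+(y_j-u_j)+\zeta e.$$
By (5), (7) and the first identity, $0\le\lambda\eta/6+\zeta$. The second identity now gives
$$\psi(v_i-u_j)\le\lambda\eta/6-\zeta\le\lambda\eta/3,\qquad t(v_i-u_j)\ge2\lambda/3+\zeta\ge\lambda/2.$$
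This contradicts (6), and the claim is proved.

The sets $\pi(T_i)$ lie in a fixed ball of $H$. Each of them is a translate of $\frac\lambda{12}(W_i+[0,1]b_i)$, so its volume is $\gtrsim\varepsilon^{p-1}s_D(\eta)$. Hence the number of long rounds is $\lesssim\varepsilon^{1-p}/s_D(\eta)$. As $s_D(\eta)\lesssim1$, the proof is complete. □

Next we show that no choice of scalarizations gives a better order.

**Theorem 4.2.** *Every randomized method that produces $(\varepsilon,\eta)$-surrogates needs $\gtrsim\varepsilon^{1-p}/s_D(\eta)$ calls. This holds even if it only has to work when $A$ is $\eta$-proper, $S=[0,1]$, and $f$ is the difference of two continuous piecewise affine $D$-convex mappings.*

**Proof.** Choose $\ell\in\Lambda$ such that $F:=F(\ell,\eta)$ satisfies $\operatorname{vol}_{p-2}F\le2s_D(\eta)$, and $b\in K$ with $\langle\ell,b\rangle=1$. Let $\lambda:=3\varepsilon$ and $Q:=\lambda((1+\eta)K-b)$. Then $Q\subset\kappa\lambda\mathbb B_H$, and $Q\cap\ell^\perp=\lambda(F-b)$ is a neighborhood of $0$ in $H\cap\ell^\perp$.

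Let $X_0$ be a maximal subset of the ball $(r_1/8)\mathbb B_H\cap\ell^\perp$ such that $x-x'\notin Q$ for all distinct $x,x'\in X_0$. It is finite. By maximality, the sets $x\pm\lambda(F-b)$, $x\in X_0$, cover that ball. Thus $|X_0|\gtrsim\lambda^{2-p}/s_D(\eta)$. Define
$$X:=X_0+\big\{2\kappa\lambda k\,\ell/\|\ell\|:\ k\in\mathbb Z,\ 0\le2\kappa\lambda k\le r_1/8\big\}\subset(r_1/4)\mathbb B_H.$$
Then $|X|\gtrsim\varepsilon^{1-p}/s_D(\eta)$, and no difference of distinct points of $X$ belongs to $Q$.

For $x\in X$, let $v_x:=x+\lambda(e+b)\in x+D$. For $x,x'\in X$,
$$v_x-x'\in D_\eta\iff x-x'\in Q\iff x=x'.$$
Put $L_*:=X\cup\{v_x:x\in X\}$ and $L_x:=L_*\setminus\{x\}$. A point can only be dominated by points with a smaller value of $t$, so
$$M(L_*)=M_\eta(L_*)=X,\qquad M(L_x)=M_\eta(L_x)=(X\setminus\{x\})\cup\{v_x\}.\tag{8}$$

Let $\bar y:=e/2$. If $\varepsilon_0$ is small, then $L_*\subset\mathbb B\cap(\bar y-D)$. Define
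$$A_*:=\bigcup_{y\in L_*}[y,\bar y],\qquad A_x:=\bigcup_{y\in L_x}[y,\bar y].$$
Only dominated points have been added, so (8) holds with $A_*$ and $A_x$ in place of $L_*$ and $L_x$. The sets $A_*\setminus A_x\subset[x,\bar y)$ are pairwise disjoint, and $v_x$ is at distance $3\varepsilon$ from $H\supset M(A_*)$. The bound follows from Lemma 2.5.

Finally, each of these sets is the image of $[0,1]$ under a continuous piecewise affine mapping. Such a mapping is the sum of an affine mapping and finitely many terms $|\cdot-\,\xi_k|\,y_k$, with $\xi_k\in[0,1]$ and $y_k\in Y$. Since $Y=D-D$, it has the required form. □

From Theorems 4.1 and 4.2 and Proposition 3.2 we obtain the first main result.

**Corollary 4.3.** *For every closed convex pointed solid cone $D\subset\mathbb R^p$,*
$$N(\varepsilon,\eta)\asymp\frac1{\varepsilon^{p-1}\,s_D(\eta)},\qquad0<\varepsilon\le\varepsilon_0,\quad0<\eta\le1/2.$$
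*The order is the same if randomization is allowed, if only monotone scalarizations are allowed, or if only $\eta$-proper problems are considered. In particular, $N(\varepsilon,\eta)\asymp\varepsilon^{1-p}\eta^{-\omega}$ for the following cones.*

| Ordering cone | $\omega$ |
|---|---|
| Polyhedral cones, including $\mathbb R^p_+$ | $p-2$ |
| Cone of the $q$-norm, $1\le q\le2$ | $(p-2)/q$ |
| Lorentz cone | $(p-2)/2$ |
| Positive semidefinite matrices of order $m\ge2$, with $p=m(m+1)/2$ | $(m^2-3)/2$ |

## 5. Convex multiobjective problems

As in [13], we denote $\tau_B(\mu):=\min_{b\in B}\langle\mu,b\rangle$. This function is concave, and $\tau_B(e-w)=1-\sigma_K(w)$ for $w\in H$. For $0<a\le1/2$ we consider the sets of weights
$$\Sigma_a:=\{\mu\in e+H:\tau_B(\mu)\ge a\}=e-(1-a)K^\circ,\qquad\Gamma_a:=\{\mu\in e+H:\tau_B(\mu)=a\}.$$
The set $\Gamma_a$ is the boundary of $\Sigma_a$ in $e+H$. The positive polar cone of $\Sigma_a$ is
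$$C_a:=\{y\in Y:(1-a)\gamma(\pi(y))\le t(y)\}=D_{a/(1-a)}.$$
We also denote
$$h_A(\mu):=\min_{y\in A}\langle\mu,y\rangle,\qquad P_a(A):=\{y\in A:\langle\mu,y\rangle=h_A(\mu)\text{ for some }\mu\in\Sigma_a\}.$$
If $A+D$ is convex, then $A+C_a$ is closed and convex, and the supporting hyperplane theorem gives
$$M_{a/(1-a)}(A)\subset P_a(A)\subset M(A).\tag{9}$$

The results of [13] suggest approximating $h_A(\mu)$ with error $\varepsilon\tau_B(\mu)$ at every weight $\mu$. The next lemma shows that this precision is only needed on two hypersurfaces of weights. A related idea for the Pareto order is the computation of nadir values from subproblems with $p-1$ objectives [9].

**Lemma 5.1.** *Let $A,A'\subset Y$ be nonempty compact sets, with $A'+D$ convex. Let $0<a\le1/8$ and $\rho>0$. Suppose that*
$$|h_A-h_{A'}|\le\rho\ \text{ on }\Sigma_a,\qquad|h_A-h_{A'}|\le a\rho\ \text{ on }\Gamma_{2a}\cup\Gamma_{4a}.$$
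*Then $P_{4a}(A)\subset P_a(A')+3\kappa\rho\mathbb B$.*

**Proof.** Let $y\in A$ minimize $\mu_0\in\Sigma_{4a}$. Consider the convex functions
$$g(\mu):=\langle\mu,y\rangle-h_A(\mu),\qquad\tilde g(\mu):=\langle\mu,y\rangle-h_{A'}(\mu).$$
We have $g\ge0=g(\mu_0)$. Let $\mu_1$ minimize $\tilde g$ on $\Sigma_a$, and put $\alpha:=\tilde g(\mu_1)$. Then $|\alpha|\le\rho$. We claim that
$$\tilde g(\nu)\le\alpha+2a\rho\quad\text{for some }\nu\in\Sigma_{2a}.\tag{10}$$

If $\mu_1\in\Sigma_{2a}$, take $\nu=\mu_1$. Otherwise, the segment from $\mu_1$ to $\mu_0$ passes through a point $\nu\in\Gamma_{2a}$ and later through a point $\nu'\in\Gamma_{4a}$. Write $\nu=(1-\theta)\mu_1+\theta\nu'$. The concavity of $\tau_B$ gives $2a\ge4a\theta$, so $\theta\le1/2$. As $g$ is convex and minimal at $\mu_0$, we have $g(\nu')\le g(\nu)$. Hence $\tilde g(\nu')\le\tilde g(\nu)+2a\rho$, and so
$$\tilde g(\nu)\le(1-\theta)\alpha+\theta\,(\tilde g(\nu)+2a\rho).$$
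This implies (10), since $\theta/(1-\theta)\le1$.

The point $z:=y-\alpha e$ satisfies $\langle\mu,z\rangle\ge h_{A'}(\mu)$ for all $\mu\in\Sigma_a$. By separation, $z\in A'+C_a$. Let $y'$ minimize $t$ on $A'\cap(z-C_a)$. By (3) and (9), $y'\in P_a(A')$. For $d:=z-y'\in C_a$ we obtain
$$2a\rho\ge\tilde g(\nu)-\alpha\ge\langle\nu,d\rangle\ge t(d)-(1-2a)\gamma(\pi(d))\ge\Big(1-\frac{1-2a}{1-a}\Big)t(d)\ge a\,t(d).$$
Thus $t(d)\le2\rho$. By (2), $\|y-y'\|\le\rho+2\kappa\rho\le3\kappa\rho$. □

We also need to approximate $h_A$ on $\Sigma_a$ and on $\Gamma_a$ by linear scalarizations only. The procedure below compares an inner and an outer approximation, as the adaptive schemes in [21] do. The count uses the device of adding normals to points, which goes back to [6, 8, 22].

**Lemma 5.2.** *Let $0<a\le1/2$, $0<\delta\le1$ and $\Gamma\in\{\Sigma_a,\Gamma_a\}$. There is a deterministic procedure that minimizes weights $\mu\in\Gamma$ on $A$, each with error at most $\delta/16$, and returns a finite set $U\subset A$ such that $0\le h_U-h_A\le\delta$ on $\Gamma$. The number of calls is $\lesssim\delta^{-(p-1)/2}$ if $\Gamma=\Sigma_a$, and $\lesssim\delta^{-(p-2)/2}$ if $\Gamma=\Gamma_a$.*

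**Proof.** If $p=2$ and $\Gamma=\Gamma_a$, there are only two weights, and we use both. In the remaining cases, start with any $\mu_1\in\Gamma$, and denote by $y_j\in A$ the answer for $\mu_j$. For $k\ge2$, define
$$O_k:=\{z\in\mathbb B:\langle\mu_j,z-y_j\rangle\ge-\delta/16,\ \forall\,j<k\},$$
$$G_k:=\max_{\mu\in\Gamma,\ z\in O_k}\ \min_{j<k}\,\langle\mu,y_j-z\rangle.$$
If $G_k\le\delta$, stop and return $U:=\{y_1,\dots,y_{k-1}\}$. This set has the required property because $A\subset O_k$. Otherwise, let $(\mu_k,z_k)$ attain the maximum, and make a call with $\mu_k$. The numbers $G_k$ are nonincreasing and $\lesssim1$.

Fix $G$ with $\delta\le G\lesssim1$, and consider the indices with $G<G_k\le2G$. We say that such an index is of the first kind if $\langle\mu_k,y_k-z_k\rangle\le3G_k/4$, and of the second kind otherwise.

If $j<k$ are of the first kind, then $\langle\mu_k,y_j-y_k\rangle\ge G_k/4$ and $\langle\mu_j,y_k-y_j\rangle\ge-\delta/16$. Therefore
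$$\langle\mu_k-\mu_j,\,y_j-y_k\rangle\ge G/8.$$
Let $j<k$ be of the second kind. The approximate optimality of $y_k$ and the definition of $G_j$ give $\langle\mu_k,y_k-z_j\rangle\le G_j+\delta/16$. Using also $z_k\in O_k$, we obtain
$$\langle\mu_k,z_j-z_k\rangle\ge\tfrac34G_k-G_j-\tfrac\delta{16},\qquad\langle\mu_j,z_k-z_j\rangle\ge\tfrac34G_j-\tfrac\delta{16}.$$
Adding these inequalities,
$$\langle\mu_k-\mu_j,\,z_j-z_k\rangle\ge\tfrac34G_k-\tfrac14G_j-\tfrac\delta8\ge G/8.$$

Put $x_k:=-\pi(y_k)$ for the first kind and $x_k:=-\pi(z_k)$ for the second. Let $n_k\in H$ be any outer normal to $\Sigma_a$ at $\mu_k$, possibly zero, and define $\xi_k:=\pi(\mu_k)+x_k+n_k$. We have $\mu_k-\mu_j\in H$ and $\langle\mu_k-\mu_j,n_k-n_j\rangle\ge0$. Hence, for distinct indices of the same kind,
$$\|\xi_k-\xi_j\|^2\ge4\langle\mu_k-\mu_j,\,x_k+n_k-x_j-n_j\rangle\ge G/2.$$

Observe that $\|\pi(\mu_k)+x_k\|\le2/r_1$. If $\Gamma=\Sigma_a$, we take $n_k=0$. The points $\xi_k$ then lie in a fixed ball of dimension $p-1$, so there are $\lesssim G^{-(p-1)/2}$ indices. If $\Gamma=\Gamma_a$, there is a ray of normals at each $\mu_k$, and we choose $n_k$ so that $\|\xi_k\|=2/r_1$. The points now lie on a fixed sphere of dimension $p-2\ge1$, so there are $\lesssim G^{-(p-2)/2}$ indices. The result follows by summing over $G=2^i\delta$, $i\ge0$. □

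**Theorem 5.3.** *There is a deterministic method that produces an $(\varepsilon,\eta)$-surrogate contained in $\operatorname{co}A$, for every convex problem, with*
$$\lesssim\varepsilon^{-(p-1)/2}+(\varepsilon\eta)^{-(p-2)/2}$$
*calls. It only uses linear scalarizations $\mu\in\operatorname{int}D^+$. Each of them may be solved with error $c\,\varepsilon\,\tau_B(\mu)$, where $c:=1/(1536\kappa)$.*

**Proof.** Let $\rho:=\varepsilon/(6\kappa)$. Apply Lemma 5.2 to $\Sigma_{\eta/32}$ with $\delta=\rho$, and to $\Gamma_{\eta/2}$, $\Gamma_{\eta/4}$, $\Gamma_{\eta/8}$ and $\Gamma_{\eta/16}$ with $\delta=\eta\rho/32$. In all five cases, $c\,\varepsilon\,\tau_B(\mu)=\rho\,\tau_B(\mu)/256\le\delta/16$. The total number of calls is as stated.

Let $A'$ be the convex hull of all the answers, and let $P:=P_{\eta/8}(A')$. This set is known to the method. We have $0\le h_{A'}-h_A\le\delta$ on each of the five sets of weights. By (9) and Lemma 5.1 with $a=\eta/8$,
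$$M_\eta(A)\subset P_{\eta/(1+\eta)}(A)\subset P_{\eta/2}(A)\subset P+(\varepsilon/2)\mathbb B.$$
By Lemma 5.1 with $a=\eta/32$ and the roles of $A$ and $A'$ interchanged,
$$P\subset P_{\eta/32}(A)+(\varepsilon/2)\mathbb B\subset M(A)+(\varepsilon/2)\mathbb B.\tag{11}$$
Hence any maximal subset $R$ of $P$ whose points are at mutual distance at least $\varepsilon/2$ is an $(\varepsilon,\eta)$-surrogate. □

**Theorem 5.4.** *Every randomized method that produces $(\varepsilon,\eta)$-surrogates for all convex compact $\eta$-proper sets $A\subset\mathbb B$ needs*
$$\gtrsim\varepsilon^{-(p-1)/2}+(\varepsilon\eta)^{-(p-2)/2}$$
*calls, whatever scalarizations it uses.*

**Proof.** We begin with an observation. Let $A_0$ be convex, compact and $\eta$-proper, let $v_i\in A_0$, and let $\mu_i$ be positive on $D_\eta\setminus\{0\}$. Define
$$A_i:=\{y\in A_0:\langle\mu_i,y\rangle\ge\langle\mu_i,v_i\rangle\}.$$
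The points of $A_i$ at which equality holds, and $v_i$ in particular, belong to $M_\eta(A_i)$. A point of $M(A_i)$ at which the inequality is strict is nondominated in $A_0$ by convexity, so it belongs to $M_\eta(A_0)\cap A_i\subset M_\eta(A_i)$. Thus $A_i$ is convex, compact and $\eta$-proper. We apply Lemma 2.5 to two families of this form, one for each term.

For the first term, choose $c_0\in(0,1)$ so close to $1$ that every unit vector $\mu$ with $t(\mu)\ge c_0$ is positive on $D_1\setminus\{0\}$. Let
$$A_0:=\{y\in\mathbb B:t(y)\le-c_0\}.$$
Its points of norm less than one are dominated, and each of its points $y$ of norm one minimizes $\langle-y,\cdot\rangle$. So $A_0$ is $\eta$-proper and $M(A_0)$ lies on the unit sphere.

Choose $\gtrsim\varepsilon^{-(p-1)/2}$ unit vectors $\mu_i$ with $t(\mu_i)\ge(1+c_0)/2$, at mutual distance at least $2\sqrt{6\varepsilon}$. If $\varepsilon_0$ is small, the points $v_i:=-(1-3\varepsilon)\mu_i$ belong to $A_0$. They are at distance $3\varepsilon$ from the unit sphere. Each $y\in A_0\setminus A_i$ satisfies $\|y+\mu_i\|^2<6\varepsilon$, so these sets are pairwise disjoint.

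For the second term, let $\lambda:=3\varepsilon$ and
$$A_0:=\tfrac12\mathbb B_H+\{d\in D:t(d)\le\lambda\}.$$
This set is contained in $\mathbb B$ if $\varepsilon_0$ is small, and $M(A_0)=M_\eta(A_0)=\frac12\mathbb B_H$. Choose $\gtrsim(\varepsilon\eta)^{-(p-2)/2}$ unit vectors $w_i\in H$ at mutual distance at least $4\sqrt{2\eta\lambda r_2}$. Take $b_i\in K$ with $\langle w_i,b_i\rangle=\sigma_K(w_i)$, and define
$$\mu_i:=(1+2\eta)\sigma_K(w_i)\,e-w_i,\qquad v_i:=\tfrac12w_i+\lambda(e+b_i)\in A_0.$$
Then $\mu_i$ is positive on $D_\eta\setminus\{0\}$, the point $v_i$ is at distance $3\varepsilon$ from $H$, and $\langle\mu_i,v_i\rangle\le-\frac12+2\eta\lambda r_2$.

Given $y\in A_0$, fix a decomposition $y=x+d$ with $x\in\frac12\mathbb B_H$ and $d\in D$. If $y\notin A_i$, then
$$\|x-\tfrac12w_i\|^2\le\tfrac12-\langle w_i,x\rangle\le\tfrac12+\langle\mu_i,y\rangle<2\eta\lambda r_2.$$
This can happen for at most one index $i$. Hence the sets $A_0\setminus A_i$ are pairwise disjoint, and the proof is complete. □

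From Theorems 5.3 and 5.4 we deduce the second main result.

**Corollary 5.5.** *For every closed convex pointed solid cone $D\subset\mathbb R^p$,*
$$N^c(\varepsilon,\eta)\asymp\varepsilon^{-(p-1)/2}+(\varepsilon\eta)^{-(p-2)/2},\qquad0<\varepsilon\le\varepsilon_0,\quad0<\eta\le1/2.$$
*The order is the same if randomization is allowed, if only linear scalarizations are allowed, or if only $\eta$-proper problems are considered.*

The surrogate in Theorem 5.3 is obtained by interpolation. If one wants actual solutions, only the first term changes.

**Corollary 5.6.** *For convex problems, suppose that every point of the surrogate has to be an answer of the solver. Then the optimal number of calls has order*
$$\varepsilon^{1-p}+(\varepsilon\eta)^{-(p-2)/2}.$$
*It is attained with a surrogate formed by images of Henig proper efficient solutions.*

**Proof.** The lower bound follows from Theorem 5.4 and the fact that a surrogate for $\frac12\mathbb B_H$ has $\gtrsim\varepsilon^{1-p}$ points.

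For the upper bound, consider the set $R\subset M(A')$ in the proof of Theorem 5.3. By Lemma 2.6, it has $\lesssim\varepsilon^{1-p}$ points. Let $a=\eta/32$. For each $y\in R$, inclusion (11) is witnessed by the point $y'\in P_a(A)$ constructed in the proof of Lemma 5.1, and this point is found with two calls. Indeed, the number $\alpha$ in that proof is the largest one with $y-\alpha e\in A+C_a$, so
$$-\alpha=\min_{u\in A}\{(1-a)\gamma(\pi(y-u))-t(y-u)\}.$$
A second call minimizes $t$ on $A\cap(y-\alpha e-C_a)$.

The points $y'$ form a $(3\varepsilon/2,\eta)$-surrogate. They minimize weights in $\operatorname{int}D^+$, so they are Henig proper. It remains to replace $\varepsilon$ by $2\varepsilon/3$. □

**Remark 5.7.** (a) By [13, Theorem 4.4], a feasible point that minimizes $\mu\circ f$ with error $\varepsilon'\tau_B(\mu)$, for some $\mu\in\operatorname{int}D^+$, is a Henig $(B,\varepsilon')$-proper efficient solution. These are the points used in Theorem 5.3, with $\varepsilon'=c\varepsilon$. So, for convex problems, the approximate solutions and scalarizations of [13] attain the optimal order. Exact solutions of arbitrary nonlinear scalarizations do not improve it.

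(b) A precision of order $\varepsilon\eta$ cannot be avoided with linear scalarizations in $D^+$. Let $b\in H$ with $\gamma(b)=1$, and let $v:=3\varepsilon(e+(1+2\eta)b)$. Then $v\in M_\eta([0,v])$ and $\|v\|\ge3\varepsilon$, so $\{0\}$ and $[0,v]$ have no common surrogate. However, $\langle\mu,v\rangle\ge-6\varepsilon\eta$ for all $\mu\in D^+\cap(e+H)$. A solver with error $6\varepsilon\eta$ can therefore answer $0$ to all these weights, for both sets.

(c) If $p\ge3$, letting $\eta\to0$ in Theorem 5.4 shows that a bound on the trade-offs is indispensable. For small $\varepsilon$, no number of scalarizations depending only on $D$ and $\varepsilon$ gives a Hausdorff $\varepsilon$-approximation of $M(A)$ for all convex problems, even when all their efficient solutions are Henig proper. If $p=2$, then $N(\varepsilon,\eta)\asymp\varepsilon^{-1}$ and $N^c(\varepsilon,\eta)\asymp\varepsilon^{-1/2}$, uniformly in $\eta$.

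## References

[1] Ç. Ararat, F. Ulus, M. Umer: Convergence analysis of a norm minimization-based convex vector optimization algorithm, arXiv:2302.08723 (2023).

[2] K. J. Arrow, E. W. Barankin, D. Blackwell: Admissible points of convex sets, in: Contributions to the Theory of Games, Vol. 2, Princeton University Press, Princeton (1953) 87–91.

[3] R. Arya, S. Arya, G. D. da Fonseca, D. M. Mount: Optimal bound on the combinatorial complexity of approximating polytopes, ACM Trans. Algorithms 18 (2022).

[4] I. Bárány, D. G. Larman: Convex bodies, economic cap coverings, random polytopes, Mathematika 35 (1988) 274–291.

[5] J. M. Borwein, D. Zhuang: Super efficiency in vector optimization, Trans. Amer. Math. Soc. 338 (1993) 105–122.

[6] E. M. Bronshtein, L. D. Ivanov: The approximation of convex sets by polyhedra, Siberian Math. J. 16 (1975) 852–853.

[7] K. Dächert, K. Klamroth: A linear bound on the number of scalarizations needed to solve discrete tricriteria optimization problems, J. Glob. Optim. 61 (2015) 643–676.

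[8] R. M. Dudley: Metric entropy of some classes of sets with differentiable boundaries, J. Approx. Theory 10 (1974) 227–236.

[9] M. Ehrgott, D. Tenfelde-Podehl: Computation of ideal and nadir values and implications for their use in MCDM methods, Eur. J. Oper. Res. 151 (2003) 119–139.

[10] G. Eichfelder, L. Warnow: An approximation algorithm for multi-objective optimization problems using a box-coverage, J. Glob. Optim. 83 (2022) 329–357.

[11] G. Ewald, D. G. Larman, C. A. Rogers: The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space, Mathematika 17 (1970) 1–20.

[12] A. M. Geoffrion: Proper efficiency and the theory of vector maximization, J. Math. Anal. Appl. 22 (1968) 618–630.

[13] C. Gutiérrez, L. Huerga, B. Jiménez, V. Novo: Henig approximate proper efficiency and optimization problems with difference of vector mappings, J. Convex Analysis 23 (2016) 661–690.

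[14] C. Gutiérrez, L. Huerga, V. Novo, M. Sama: Limit behavior of approximate proper solutions in vector optimization, SIAM J. Optim. 29 (2019) 2677–2696.

[15] H. W. Hamacher, C. R. Pedersen, S. Ruzika: Finding representative systems for discrete bicriterion optimization problems, Oper. Res. Lett. 35 (2007) 336–344.

[16] M. I. Henig: Proper efficiency with respect to cones, J. Optim. Theory Appl. 36 (1982) 387–407.

[17] A. Herzel, C. Bazgan, S. Ruzika, C. Thielen, D. Vanderpooten: One-exact approximate Pareto sets, J. Glob. Optim. 80 (2021) 87–115.

[18] G. Kirlik, S. Sayın: Bilevel programming for generating discrete representations in multiobjective optimization, Math. Program. 169 (2018) 585–604.

[19] K. Klamroth, J. Tind: Constrained optimization using multiple objective programming, J. Glob. Optim. 37 (2007) 325–355.

[20] T. Kuhn, S. Ruzika: A coverage-based box-algorithm to compute a representation for optimization problems with three objective functions, J. Glob. Optim. 67 (2017) 581–600.

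[21] A. V. Lotov, V. A. Bushenkov, G. K. Kamenev: Interactive Decision Maps. Approximation and Visualization of Pareto Frontier, Kluwer, Boston (2004).

[22] G. J. Minty: Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29 (1962) 341–346.

[23] C. H. Papadimitriou, M. Yannakakis: On the approximability of trade-offs and optimal access of web sources, in: Proc. 41st IEEE Symposium on Foundations of Computer Science (2000) 86–92.

[24] A. Pascoletti, P. Serafini: Scalarizing vector optimization problems, J. Optim. Theory Appl. 42 (1984) 499–524.

[25] S. Sayın: Measuring the quality of discrete representations of efficient sets in multiple objective mathematical programming, Math. Program. 87 (2000) 543–560.

[26] R. Schneider: Convex Bodies: The Brunn–Minkowski Theory, 2nd Ed., Cambridge University Press, Cambridge (2014).

[27] J. Sylva, A. Crema: A method for finding the set of non-dominated vectors for multiple objective integer linear programs, Eur. J. Oper. Res. 158 (2004) 46–55.

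[28] S. Vassilvitskii, M. Yannakakis: Efficiently computing succinct trade-off curves, Theoret. Comput. Sci. 348 (2005) 334–356.

[29] L. Warnow: A common quality theory for approximations of the nondominated set in multi-objective optimization, arXiv:2612.38840 (2026).
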